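\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,times}
\usepackage[sort&compress]{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\K}{\mathbf{K}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Rem}{Rem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{protocol}{Protocol}

\begin{document}

\title{The minimax regret of kernel regression\\ up to an additive term}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The regret of Bayesian and ridge-type algorithms against a ball in a reproducing kernel Hilbert space is bounded by a penalized log-determinant. We prove that this bound is the minimax regret up to a small additive error, for every bounded kernel and every sequence of inputs. For the Gaussian and logistic logarithmic losses we find a correction term after which the error is bounded uniformly in the inputs, the dimension and the number of steps $T$. For the square loss with bounded outcomes the error is $O(\ln T)$. It is $O(1)$ for Sobolev spaces with worst-case inputs, although the regret itself then grows as a power of $T$. For other exponential families the log-determinant has to be replaced by a max--min expression, which gives the minimax regret for known inputs with error $O(\ln T)$.
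\end{abstract}

\section{Introduction}

In online kernel regression a learner predicts outcomes one at a time and compares its loss with that of the best function of norm at most $B$ in a reproducing kernel Hilbert space (RKHS). Nothing is assumed about how the data arise. With a suitable normalization, the standard guarantee is that the regret does not exceed
\begin{equation}\label{eq:standard}
 aB^2+\ln\det(I+\K_T/a),
\end{equation}
where $\K_T$ is the kernel matrix of the inputs and $a>0$ is the ridge parameter. For the square loss this is due to \citet{Vovk2001}, \citet{Azoury2001} and \citet{Gammerman2004}, and for logarithmic losses to \citet{Kakade2004} and \citet{Kakade2005}.

\citet{Zhdanov2009} stated guarantees for Ridge Regression and Bayesian Ridge Regression as equalities, which bound the loss of these algorithms from both sides. They also noted that in the kernel case the size of the regret term is not evident. We ask whether a similar two-sided statement holds for the prediction problem itself: how much of \eqref{eq:standard} could the best possible algorithm save?

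Theorem~\ref{thm:main} shows that it could save almost nothing. For Gaussian and logistic experts the saving is the logarithm of a ratio of two effective dimensions, up to $O(1+B^2)$. In particular, this determines the minimax regret of logistic regression over a Euclidean ball of fixed radius up to a constant, in every dimension and for every bounded design. For the square loss the saving is $O((1+B^2)\ln T)$. Corollary~\ref{cor:universal} deduces that knowing the horizon, the radius and all future inputs is worth only a logarithmic amount. Corollary~\ref{cor:worst} treats inputs chosen by an adversary. For example, with outcomes in $[-Y,Y]$ the minimax square-loss regret against the periodic functions on $[0,1]$ with $\int f^2+\int (f')^2\le B^2$ is
\begin{equation}\label{eq:circle}
 3\left(B^2Y^4T/4\right)^{1/3}+O(1).
\end{equation}
Theorem~\ref{thm:glm} covers models such as Poisson regression, where the Fisher information is not largest at the origin. It is an infinite-dimensional counterpart of the formula of \citet{Rissanen1996}.

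Lower bounds for the square loss have a long history. \citet{Vovk2001} found the coefficient of $\ln T$ in fixed dimension, \citet{Takimoto2000} solved the game with constant inputs, and \citet{Bartlett2015} solved a game with unconstrained linear experts under a condition on the design. \citet{Vovk2005} found the optimal coefficient of $\sqrt T$ in the worst case over kernels. Rates for nonparametric classes were obtained by \citet{Rakhlin2014}; see \citet{Jezequel2019} for their relation to \eqref{eq:standard}. Closest to our question, \citet{Baby2021} showed that the penalized bound of \citet{Zhdanov2009} is optimal up to a logarithmic \emph{factor} when the outcomes may be of order $\sqrt{\ln T}$.

For Gaussian experts \citet{Mourtada2023} identified the minimax regret with the logarithm of the Wills functional and characterized it up to constant factors, with ellipsoids among the examples. For logistic experts, leading terms and asymptotic expansions are known for particular designs or ranges of the dimension \citep{Shamir2020,Jacquet2021,Wu2022}; \citet{Chardon2026} give worst-case bounds over designs. \citet{Aggarwal2026} bounds the expected regret of an infinite-dimensional logistic source from below by a constant multiple of a log-determinant. We know of no earlier result for general kernels whose error is additive and logarithmic or bounded.

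A lower bound is usually obtained by generating outcomes from a random member of the comparison class. We generate them from the prior of Bayesian Ridge Regression, whose samples may lie far outside the ball. What has to lie in the ball is the ridge estimate, and we condition the prior so that this estimate falls close to the boundary. The equality for Gaussian experts then survives, with a small error, for other losses.

Section~\ref{sec:protocol} states the main theorem and derives its corollaries. Section~\ref{sec:BA} gives the learner's strategies and Section~\ref{sec:reality} the adversary's. Section~\ref{sec:proof} completes the proof. Section~\ref{sec:glm} deals with exponential families.

\section{The prediction protocol and the minimax regret}\label{sec:protocol}

Let $\mathcal F$ be an RKHS on a set $\mathbf X$ whose kernel satisfies $\mathcal K(x,x)\le1$, and write $k_x=\mathcal K(x,\cdot)$.

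\begin{protocol}\label{prot}
For $t=1,2,\dots$: Reality reveals an input $x_t\in\mathbf X$; Learner outputs a prediction $\gamma_t$; Reality reveals an outcome $y_t$.
\end{protocol}

An expert $f\in\mathcal F$ suffers the loss $\lambda(y_t,f(x_t))$. We consider three games.
\begin{itemize}
\item \emph{Square game:} $y\in[-1,1]$, $\lambda(y,u)=(y-u)^2$, and Learner loses $(y-\gamma)^2$.
\item \emph{Gaussian game:} $y\in\R$ and $\lambda(y,u)=(y-u)^2+\ln2\pi$. Learner outputs a density $\gamma$ and loses $-2\ln\gamma(y)$.
\item \emph{Logistic game:} $y\in\{-1,1\}$ and $\lambda(y,u)=2\ln(1+e^{-2yu})$. Learner outputs a distribution $\gamma$ and loses $-2\ln\gamma(y)$.
\end{itemize}
The factors of $2$ make $\partial_u^2\lambda\le2$ in all three games, with equality at $u=0$. Let $L_T$ and $L_T(f)$ be the cumulative losses of Learner and of $f$. For fixed $B>0$ and $x_1,\dots,x_T$ the \emph{minimax regret} is
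\[
 V=\inf_{\text{Learner}}\ \sup_{y_1,\dots,y_T}\Bigl(L_T-\inf_{\|f\|\le B}L_T(f)\Bigr).
\]
Here Learner knows $B$, $T$ and all the inputs in advance.

Let $\kappa_i$ be the non-zero eigenvalues of $\K_T=(\mathcal K(x_s,x_t))_{s,t\le T}$. For $a>0$ put $p_i=\kappa_i/(\kappa_i+a)$, $q_i=1-p_i$, and
\[
 D(a)=\ln\det(I+\K_T/a),\qquad d(a)=\sum_ip_i,\qquad w(a)=\sum_ip_iq_i .
\]
Then $D'=-d/a$ and $d'=-w/a$. The function $D$ is convex, $d$ and $w/a$ decrease, $aw$ increases, and
\begin{equation}\label{eq:elementary}
 w\le d\le\min(D,T),\qquad D\le d\,\bigl(1+\ln(1+T/a)\bigr).
\end{equation}
The last inequality follows from $\ln(1+z)\le\frac z{1+z}(1+\ln(1+z))$. The best bound of the form \eqref{eq:standard} is
\[
 \Psi=\inf_{a>0}\bigl(aB^2+D(a)\bigr).
\]
If $\K_T=0$ then $V=\Psi=0$. Otherwise the infimum is attained at the unique root $a_*$ of $aB^2=d(a)$, and we set
\[
 \Psi^\circ=\Psi-\ln\frac{1+d(a_*)}{1+w(a_*)} .
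\]

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every kernel, every $B>0$ and all inputs with $\K_T\ne0$, the following hold.
\begin{enumerate}
\item In all three games $V\le\min(\Psi,\Psi^\circ+C)$.
\item In the Gaussian and logistic games $V\ge\Psi^\circ-C(1+B^2)$.
\item In the square game $V\ge\Psi-C(1+B^2)\ln(T+1)$. If $a_*\ge C\ln(T+1)$, then also $V\ge\Psi^\circ-C(1+D(a_*)/a_*)$.
\end{enumerate}
\end{theorem}

By \eqref{eq:elementary}, in every game
\begin{equation}\label{eq:log}
 0\le\Psi-V\le C(1+B^2)\ln(T+1).
\end{equation}
Other normalizations follow by rescaling. If $\mathcal K(x,x)\le c^2$ and $|y_t|\le Y$, the minimax regret for the square loss is $\inf_a(aB^2+Y^2D(a))$ up to $C(Y^2+c^2B^2)\ln(T+1)$. For the usual logistic loss $\ln(1+e^{-yu})$ one replaces $B$ by $B/2$ and halves the regret.

\begin{remark}
The term $B^2$ in the error is necessary. If $\K_T=I$ and $B^2\le T$, then $V=2B\sqrt T-B^2$ in the square game and $V=2B\sqrt T-2T\ln\cosh(B/\sqrt T)$ in the logistic game. In both cases $\Psi^\circ-V\to B^2/2$ as $T\to\infty$. Also, part~2 is false for the square game: for constant inputs with $\mathcal K(x,x)=B=1$ we have $\Psi^\circ=\ln T+O(1)$, whereas $V=\ln T-\ln\ln T+O(1)$ \citep{Takimoto2000}.
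\end{remark}

Our first corollary says that the advance knowledge allowed in the definition of $V$ is of little use. Its strategy is a mixture over $a$, as in \citet{Vovk2005} and \citet{Zhdanov2009}.

\begin{corollary}\label{cor:universal}
In each game there is a strategy in Protocol~\ref{prot}, depending only on the kernel, such that for all $T$, all $B$, and all inputs and outcomes,
\[
 L_T-\inf_{\|f\|\le B}L_T(f)\le V+C(1+B^2)\ln(T+1).
\]
\end{corollary}

\begin{proof}
Run the Bayesian Algorithm of Section~\ref{sec:BA} on the mixture of the Gaussian process priors with covariances $\mathcal K/j$, $j=1,2,\dots$, with weights $1/(j(j+1))$. By \eqref{eq:variational} and \eqref{eq:gaussprior}, for each $j$ its regret is at most $jB^2+D(j)+2\ln(j(j+1))$. Given $a$, take $j=\min(\lceil a\rceil,T)$. Since $D(T)\le1$, we have $jB^2+D(j)\le aB^2+D(a)+B^2+1$. Now use \eqref{eq:log}.
\end{proof}

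Next let $V_T^*$ be the minimax regret over $T$ steps when Reality also chooses the inputs, possibly adaptively. For a finitely supported probability measure $\mu$ on $\mathbf X$ put $\Sigma_\mu=\int k_x\otimes k_x\,d\mu$, and define
\[
 \Gamma(\tau)=\sup_\mu\ln\det(I+\tau\Sigma_\mu),\qquad
 \Psi_T^*=\inf_{a>0}\bigl(aB^2+\Gamma(T/a)\bigr).
\]

\begin{corollary}\label{cor:worst}
In each game $0\le\Psi_T^*-V_T^*\le C(1+B^2)\ln(T+1)$. If $\Gamma(\tau)\asymp\tau^p$ as $\tau\to\infty$ for some $p\in(0,1]$, then, for fixed $B$,
\[
 V_T^*=\Psi_T^*+O(1).
\]
\end{corollary}

\begin{proof}
\textbf{Part 1.} The strategy attaining \eqref{eq:standard} does not use future inputs, and $D(a)\le\Gamma(T/a)$. Hence $V_T^*\le\Psi_T^*$. Since $V_T^*\ge V$ for every input sequence, we look for one with large $\Psi$. For any $a$ the point $a_*$ lies between $a$ and $d(a)/B^2$, so convexity gives
\begin{equation}\label{eq:tangent}
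 \Psi\ge aB^2+D(a)-\frac{(aB^2-d(a))^2}{aB^2}.
\end{equation}

Define $D_\mu,d_\mu$ from the eigenvalues of $T\Sigma_\mu$. The function $aB^2+D_\mu(a)$ is concave in $\mu$, and convex and continuous in $a\in[1,T]$. By the minimax theorem some $\mu$ makes it at least $\Psi_T^*-1$ on $[1,T]$. As $D_\mu(T)\le1$, it is then at least $\Psi_T^*-2$ on $[1,\infty)$. Fix the smallest $a\ge1$ with $aB^2\ge d_\mu(a)$. Either equality holds or $a=1$, so $(aB^2-d_\mu)^2/(aB^2)\le B^2$.

Draw the inputs independently from $\mu$. Put $A_t=aI+\sum_{s\le t}k_{x_s}\otimes k_{x_s}$, $h_t=\langle k_{x_t},A_{t-1}^{-1}k_{x_t}\rangle$ and $\ell_t=\langle k_{x_t},A_T^{-1}k_{x_t}\rangle$. Both $h_t$ and $\ell_t$ are at most $1/a$, and
\[
 D=\sum_t\ln(1+h_t),\qquad d=\sum_t\ell_t,\qquad \ell_T=h_T/(1+h_T).
\]
Operator convexity of the inverse gives $\E h_t\ge\tr\Sigma_\mu(aI+(t-1)\Sigma_\mu)^{-1}$. Comparing the sum with an integral, we get $\E D\ge(1-1/a)D_\mu$. Exchangeability gives $\E d\ge(1-1/a)d_\mu$, and concavity gives $\E d\le d_\mu$. By the Sherman--Morrison formula, deleting $x_t$ changes $d$ by at most $\ell_t$. The Efron--Stein inequality therefore yields $\Var d\le\E\sum_t\ell_t^2\le d_\mu/a\le B^2$. Thus $\E(d-d_\mu)^2\le B^2+B^4$. Taking expectations in \eqref{eq:tangent}, we find inputs with
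\begin{equation}\label{eq:gooddesign}
 \Psi\ge\Psi_T^*-D_\mu(a)/a-C(1+B^2).
\end{equation}
By \eqref{eq:elementary}, $D_\mu(a)/a\le B^2(1+\ln(T+1))$, and \eqref{eq:log} proves the first claim.

\textbf{Part 2.} Let $\Lambda=T^{p/(1+p)}$, so that $\Psi_T^*\asymp\Lambda$, and let $T$ be large. Consider any spectrum with $D(s)\le\Gamma(T/s)$ for all $s$ and $sB^2+D(s)\ge c\Lambda$ for all $s\ge1$, where $c>0$ is a constant. We claim that its minimizer satisfies $a_*\asymp D(a_*)\asymp d(a_*)\asymp w(a_*)\asymp\Lambda$.

The upper bounds follow from $a_*B^2+D(a_*)\le\Psi_T^*$. For a small constant $\epsilon$ and a large constant $R$ we have $D(\epsilon\Lambda)\ge c\Lambda/2$ and $D(R\Lambda)\le c\Lambda/4$. Since $D'=-d/a$, this gives $d(\epsilon\Lambda)\ln(R/\epsilon)\ge c\Lambda/4$. Either $a_*\ge\epsilon\Lambda$ or $a_*B^2=d(a_*)\ge d(\epsilon\Lambda)$, so $a_*\asymp d(a_*)\asymp\Lambda$. For a larger constant $R$ we have $d(Ra_*)\le D(Ra_*)\le d(a_*)/2$. Hence $d(a_*)/2\le\int_{a_*}^{Ra_*}w(s)\,ds/s\le Rw(a_*)$, which proves the claim.

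Applied to $T\Sigma_\mu$, the claim shows that the error in \eqref{eq:gooddesign} is $O(1)$. Applied to the inputs in \eqref{eq:gooddesign}, together with Theorem~\ref{thm:main}, it gives $V\ge\Psi-O(1)$.
\end{proof}

For the Sobolev (Mat\'ern) space of order $s>m/2$ on $[0,1]^m$, the maximum of $D(a)$ over inputs is of order $(T/a)^{m/(2s)}$ for $1\le a\le T$ \citep{Janz2026}. Letting $T\to\infty$ with $T/a$ fixed gives $\Gamma(\tau)\asymp\tau^{m/(2s)}$. For all these spaces, therefore, the Bayesian Algorithm with a single well-chosen $a$ is within a constant of the minimax regret.

For the periodic space in \eqref{eq:circle}, concavity and translation invariance show that $\Gamma$ is given by the uniform measure:
\[
 \Gamma(\tau)=\sum_{k\in\mathbb Z}\ln\Bigl(1+\frac{\tau}{1+4\pi^2k^2}\Bigr)
 =2\ln\frac{\sinh(\sqrt{1+\tau}/2)}{\sinh(1/2)}=\sqrt\tau+O(1).
\]
Minimizing $aB^2+Y^2\sqrt{T/a}$ gives \eqref{eq:circle}.

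\section{The Bayesian Algorithm and the upper bound}\label{sec:BA}

Projecting $f$ onto the span of $k_{x_1},\dots,k_{x_T}$ preserves its loss and does not increase its norm. We identify this span with $\R^n$, $n\le T$, write $x_t$ for $k_{x_t}$, and let the expert $\theta\in\R^n$ predict $\theta'x_t$. Coordinates are chosen so that $S=\sum_tx_tx_t'=\diag(\kappa_i)$. We write $\|z\|_N^2=z'Nz$ for a matrix $N$, and $\|X\|_r=(\E|X|^r)^{1/r}$ for a random variable $X$. The constants $c,C>0$ may change from line to line.

For every prior $P_0$ on the experts, the Bayesian Algorithm guarantees
\begin{equation}\label{eq:variational}
 L_T\le-2\ln\int e^{-L_T(v)/2}P_0(dv)\le\int L_T(v)\rho(dv)+2\KL(\rho\|P_0)
\end{equation}
for all probability measures $\rho$. For logarithmic losses the algorithm is the Bayes mixture. For the square game we mean the Aggregating Algorithm with learning rate $1/2$ \citep{Vovk2001}. The second inequality is Jensen's.

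Take $P_0=\mathcal N(0,N^{-1})$ and $\rho=\mathcal N(\theta,(N+S)^{-1})$. Since $\partial_u^2\lambda\le2$, we have $\int L_T\,d\rho\le L_T(\theta)+\tr S(N+S)^{-1}$. Adding the Gaussian relative entropy gives, as in \citet{Kakade2004},
\begin{equation}\label{eq:gaussprior}
 \int L_T\,d\rho+2\KL(\rho\|P_0)\le L_T(\theta)+\|\theta\|_N^2+\ln\det(I+N^{-1}S).
\end{equation}
With $N=aI$ this is \eqref{eq:standard}, so $V\le\Psi$. The prior is then the Gaussian process with covariance $\mathcal K/a$, and future inputs are not used. To gain the correction term we concentrate the prior near a sphere in its leading coordinates.

\begin{lemma}\label{lem:upper}
In all three games $V\le\Psi^\circ+C$.
\end{lemma}

\begin{proof}
Let $a=a_*$, so that $\Psi=d+D$. We may assume $1+d\ge8(1+w)$, since otherwise $V\le\Psi$ suffices. Let $I_+=\{i:p_i\ge1/2\}$ and let $I_-$ be its complement. Then $\sum_{I_+}q_i+\sum_{I_-}p_i\le2w$, and $|I_+|\ge d-2w\ge(1+d)/2\ge4$.

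Put $\eta=1/(2\sqrt{1+w})$. For each of the two signs define $t_i=\eta^2q_i$ on $I_+$, $t_i=\pm\eta$ on $I_-$, and $N_\pm=a\diag(1-t_i)$. Let
\[
 F(v)=\sum_{I_+}(av_i^2-1),\qquad
 \pi_\pm(dv)=\frac1{Z_\pm}\,\frac{\mathcal N(0,N_\pm^{-1})(dv)}{1+\eta^2F(v)^2},
\]
where $Z_\pm$ normalizes $\pi_\pm$. Learner uses the prior $(\pi_++\pi_-)/2$. Under $\mathcal N(0,N_\pm^{-1})$ the characteristic function of $F$ at $\omega$ has modulus at most $(1+4\omega^2)^{-|I_+|/4}$. So $F$ has density at most $C/\sqrt{1+d}$, and $Z_\pm^2\le C(1+w)/(1+d)$.

Fix $\theta$ with $\|\theta\|\le B$, and set
\[
 \Delta=d-a\|\theta\|^2\ge0,\quad \alpha=\sum_{I_-}(a\theta_i^2-p_i),\quad
 \beta=\sum_{I_+}aq_i\theta_i^2,\quad g=\Delta+\eta|\alpha|+\eta^2\beta .
\]
Choose the sign of $\alpha$. Since $|t_i|\le1/2$,
\begin{align*}
 \|\theta\|_{N_\pm}^2+\ln\det(I+N_\pm^{-1}S)
 &=\Psi-\Delta-\sum_iat_i\theta_i^2+\sum_i\ln\Bigl(1+\frac{p_it_i}{1-t_i}\Bigr)\\
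 &\le\Psi-\Delta-\sum_it_i(a\theta_i^2-p_i)+2\sum_it_i^2p_i\le\Psi-g+2 .
\end{align*}
Under $\rho=\mathcal N(\theta,(N_\pm+S)^{-1})$ the variable $\sqrt a\,v_i$ has variance $q_i/(1-t_iq_i)$. Hence $|\E_\rho F+\Delta+\alpha|\le C$ and $\Var_\rho F\le C(\beta+w)$, so that $\eta^2\E_\rho F^2\le C(1+g)^2$. Replacing the Gaussian prior by $\pi_\pm$ adds to $2\KL$ the amount
\[
 2\ln Z_\pm+2\E_\rho\ln(1+\eta^2F^2)\le-\ln\frac{1+d}{1+w}+4\ln(1+g)+C .
\]
As $4\ln(1+g)-g$ is bounded above, \eqref{eq:variational} and \eqref{eq:gaussprior} finish the proof.
\end{proof}

\section{The ridge prior as a strategy for Reality}\label{sec:reality}

We work in a slightly more general setting, which will be needed in Section~\ref{sec:glm}. The vectors $x_1,\dots,x_T$ have norms at most $1$ and span $\R^n$. The experts' loss $\lambda_t(y,u)$ at step $t$ is smooth in $u\in\R$, and $\partial_u^2\lambda_t=2k_t(u)>0$ does not depend on $y$. Put $j_t=k_t(0)$. Let $U$ be either $\R$ or $[-1/2,1/2]$. For each $u\in U$ we are given a distribution $P_{t,u}$ of the outcome. We assume that, for some $M\ge1$ and all $u\in U$, the residual $e=-\frac12\partial_u\lambda_t(y,u)$ with $y\sim P_{t,u}$ satisfies
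\begin{equation}\label{eq:assumptions}
\begin{gathered}
 \E e=0,\qquad \E e^8\le M,\qquad |\E e^2-j_t|\le M|u|,\\
 1/M\le j_t\le M,\qquad k_t(u)k_t(-u)\ge j_t^2e^{-Mu^2}.
\end{gathered}
\end{equation}
Constants in this section depend only on $M$.

In the Gaussian and logistic games we take $U=\R$, and $P_{t,u}$ is the expert's own distribution. In the logistic game $e=y-\tanh u$ and $k_t(u)=\cosh^{-2}u\ge e^{-u^2}$. In the square game we take $U=[-1/2,1/2]$, and $P_{t,u}$ is the distribution on $\{-1,1\}$ with mean $u$. In all three games $j_t=1$, $\E e^2\le1$, and $M$ is absolute.

Now let $S=\sum_tj_tx_tx_t'=\diag(\kappa_i)$, and define $p_i,q_i,D,d,w$ from these eigenvalues. Fix $a>0$ and put $A=aI+S$. If $U\ne\R$, assume that $a\ge C_1\ln(T+1)$. Set
\begin{equation}\label{eq:radius}
 \delta=C_0\sqrt{1+w},\qquad B_a^2=(d+\delta+1)/a,\qquad R_i^2=ap_i^2\theta_i^2+p_iq_i .
\end{equation}
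The absolute constants $C_0,C_1\ge6$ are chosen in the next lemma. In the Gaussian game, $R_i^2/a$ is the expected square of the $i$th coordinate of the ridge estimate when $\theta$ generates the data.

\begin{lemma}\label{lem:prior}
There is an even probability density $\pi$ on $\R^n$, bounded by $C\sqrt{(1+d)/(1+w)}$ times the density of $\mathcal N(0,I/a)$, with the following properties for $\theta\sim\pi$. Almost surely $|\sum_iR_i^2-d|\le\delta$ and $\theta'x_t\in U$ for all $t$. Moreover,
\[
 \|\theta'z\|_4\le C\|z\|/\sqrt a\quad(z\in\R^n),\qquad
 \E\Bigl(\sum_iq_iR_i^2-w\Bigr)^2\le Cw .
\]
\end{lemma}

\begin{proof}
Let $g=\sqrt a\,\theta$ be standard Gaussian. The variable $F=\sum_iR_i^2-d=\sum_ip_i^2(g_i^2-1)$ has variance $\sigma^2=2\sum_ip_i^4\le2d$. Let $\mathcal E=\{|F|\le\delta\}$. We claim that $\Prob(\mathcal E)\ge c\sqrt{(1+w)/(1+d)}$. We also claim that the coordinates can be split into two groups so that, given $\mathcal E$, the density of each group is at most $C$ times its unconditional density.

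If $\sigma\le\delta/2$, both claims follow from $\Prob(\mathcal E)\ge3/4$. Suppose $\sigma>\delta/2\ge3$. Since $p_i\le1$, the Berry--Esseen theorem shows that the distribution function of $F/\sigma$ is within $C/\sigma$ of the normal one. For large enough $C_0$ this gives $\Prob(\mathcal E)\ge c\delta/\sigma$, which proves the first claim. Each summand of $F$ has variance at most $2$, so we can split $F$ into two sums of variance at least $\sigma^2/4$ each. By the same theorem, each sum falls into any given interval of length $2\delta$ with probability at most $C\delta/\sigma$. Thus the probability of $\mathcal E$ given either group is at most $C\Prob(\mathcal E)$, which proves the second claim.

Both $\theta'z$ and $\sum_iq_iR_i^2-w=\sum_iq_ip_i^2(g_i^2-1)$ are sums of two terms, one for each group. So their Gaussian moment bounds hold given $\mathcal E$, up to constant factors. If $U=\R$, let $\pi$ be the density of $\theta$ given $\mathcal E$. Otherwise condition also on $\max_t|\theta'x_t|\le1/2$. This event fails with Gaussian probability at most $2Te^{-a/8}$, which is at most $\Prob(\mathcal E)/2$ for large enough $C_1$ because $d\le T$. The additional conditioning at most doubles the density.
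\end{proof}

Reality draws $\theta\sim\pi$, sets $u_t=\theta'x_t$, and draws $y_t\sim P_{t,u_t}$ independently. Let $e_t$ be the residuals and $\mathcal I$ the mutual information between $\theta$ and $y=(y_1,\dots,y_T)$. Define
\[
 \xi=a\theta-\sum_te_tx_t,\qquad \hat\theta=\theta-A^{-1}\xi,\qquad
 Z=a\|\theta\|^2-\xi'A^{-1}\xi .
\]
In the square and Gaussian games $\hat\theta$ is the ridge estimate. We shall use the inequalities of \citet{Whittle1960}: for independent centred $e_t$ with $\E e_t^8\le M$,
\begin{equation}\label{eq:whittle}
 \Bigl\|\sum_tb_te_t\Bigr\|_4^2\le C\sum_tb_t^2,\qquad
 \Bigl\|\sum_{s,t}b_{st}(e_se_t-\E e_se_t)\Bigr\|_4^2\le C\sum_{s,t}b_{st}^2 .
\end{equation}
They are always applied conditionally on $\theta$. The next two lemmas bound the loss of every learner from below.

\begin{lemma}\label{lem:info}
$\displaystyle 2\mathcal I\ge D+\E Z-\ln\frac{1+d}{1+w}-C(1+d/a)$.
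\end{lemma}

\begin{proof}
For fixed $y$, the map $\theta\mapsto\xi$ is the gradient of the strongly convex function $(L_T(\theta)+a\|\theta\|^2)/2$. It is therefore a diffeomorphism of $\R^n$, with Jacobian matrix $H=aI+\sum_tk_t(\theta'x_t)x_tx_t'$. If $\varphi$ is the density of $\mathcal N(0,A)$, then $r(\theta\mid y)=\varphi(\xi)\det H$ is a probability density in $\theta$. Non-negativity of relative entropy gives $\mathcal I\ge\E\ln(r(\theta\mid y)/\pi(\theta))$, the bound of \citet{Barber2003}. By Lemma~\ref{lem:prior},
\[
 2\mathcal I\ge2\,\E\ln\det(H/a)-D+\E Z-\ln\frac{1+d}{1+w}-C .
\]
By the Cauchy--Binet formula, $\det H$ is a polynomial with non-negative coefficients in the numbers $k_t(u_t)$. Its logarithm is thus convex in their logarithms, and
\[
 \ln\det(H/a)\ge D+\sum_tj_t\,x_t'A^{-1}x_t\,\ln\bigl(k_t(u_t)/j_t\bigr).
\]
Since $\pi$ is even, \eqref{eq:assumptions} gives $\E\ln(k_t(u_t)/j_t)\ge-M\E u_t^2/2\ge-C/a$. Finally, $\sum_tj_tx_t'A^{-1}x_t=d$.
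\end{proof}

\begin{lemma}\label{lem:learner}
If $\lambda_t(\cdot,u)$ is $-2$ times the log-density of $P_{t,u}$ and Learner loses $-2\ln\gamma_t(y_t)$, then every strategy satisfies $\E(L_T-L_T(\theta))\ge2\mathcal I$. In the square game every strategy satisfies $\E(L_T-L_T(\theta))\ge2\mathcal I-CD/a$.
\end{lemma}

\begin{proof}
In the first case the difference of the two sides is twice the relative entropy of the law of $y$ with respect to Learner's joint distribution.

In the square game let $\bar u_t=\E(u_t\mid y_1,\dots,y_{t-1})$. Then
\[
 \E(L_T-L_T(\theta))\ge\sum_t\E(u_t-\bar u_t)^2,\qquad
 \mathcal I=\sum_t\E\KL(P_{t,u_t}\|P_{t,\bar u_t}).
\]
For $|u|,|\bar u|\le1/2$,
\[
 2\KL(P_{t,u}\|P_{t,\bar u})=2\int_{\bar u}^u\frac{u-s}{1-s^2}\,ds\le(u-\bar u)^2(1+2u^2+2\bar u^2).
\]
As $\|\bar u_t\|_4^2\le\|u_t\|_4^2\le C/a$, by the Cauchy--Schwarz inequality it suffices to prove $\sum_t\|u_t-\bar u_t\|_4^2\le CD$.

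Let $A_{t-1}=aI+\sum_{s<t}x_sx_s'$, $b=A_{t-1}^{-1}x_t$ and $h_t=b'x_t$. The Ridge Regression prediction $\gamma=\sum_{s<t}y_sb'x_s$ is a function of the past outcomes, so Jensen's inequality gives $\|u_t-\bar u_t\|_4\le2\|u_t-\gamma\|_4$. Also $u_t-\gamma=ab'\theta-\sum_{s<t}e_sb'x_s$. By Lemma~\ref{lem:prior} and \eqref{eq:whittle},
\[
 \|u_t-\gamma\|_4^2\le C\Bigl(a\|b\|^2+\sum_{s<t}(b'x_s)^2\Bigr)=Ch_t .
\]
Since $h_t\le1/a\le1$, we have $\sum_th_t\le2\sum_t\ln(1+h_t)=2D$.
\end{proof}

It remains to find a good expert in the ball. Let $v$ attain
\[
 G=\min_{\|v\|\le B_a}\Bigl(\|v-\hat\theta\|_A^2+a\bigl(B_a^2-\|v\|^2\bigr)\Bigr).
\]
Both terms are non-negative, and $G$ is the cost of $\hat\theta$ not lying exactly on the sphere.

\begin{lemma}\label{lem:expert}
$\E G\le C(1+d/a)^2$. If $\E e^2\le j_t$ under every $P_{t,u}$, then $\E G\le C(1+d/a)$.
\end{lemma}

\begin{proof}
Let $\zeta=\sqrt a\,\hat\theta$. The minimization is convex and strictly feasible, and $A=a\diag(1/q_i)$. Lagrange duality, with multiplier $a(1+s)$, gives
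\[
 G=\sup_{s\ge-1}s\bigl(Q(s)-aB_a^2\bigr),\qquad Q(s)=\sum_i\frac{\zeta_i^2}{1+sq_i}.
\]
We have $\zeta=\sqrt a\diag(p_i)\theta+\sum_te_tc_t$, where $c_t=\sqrt a\,A^{-1}x_t$ and $\sum_tj_tc_tc_t'=\diag(p_iq_i)$. For non-random weights $\omega_i\ge0$ write
\[
 \sum_i\omega_i\zeta_i^2=\sum_i\omega_iR_i^2+b+X,\qquad
 b=\sum_t\bigl(\E(e_t^2\mid\theta)-j_t\bigr)\,c_t'\diag(\omega_i)c_t .
\]
Given $\theta$, the variable $X$ is the sum of a linear form and a centred quadratic form in the $e_t$. From \eqref{eq:whittle}, \eqref{eq:assumptions} and Lemma~\ref{lem:prior} we obtain
\begin{equation}\label{eq:moments}
\begin{aligned}
 \E(X^4\mid\theta)^{1/2}&\le C\sum_i\omega_i^2\bigl(ap_i^2\theta_i^2\,p_iq_i+p_i^2q_i^2\bigr)\le C\sum_i\omega_i^2q_iR_i^2,\\
 \|b\|_4^2&\le\frac Ca\Bigl(\sum_i\omega_ip_iq_i\Bigr)^2\le\frac{Cd}a\sum_i\omega_i^2p_iq_i^2 .
\end{aligned}
\end{equation}

\emph{The range $|s|\le1$.} Put $\Delta=\|\zeta\|^2-aB_a^2$ and $W=\sum_iq_i\zeta_i^2$. Then
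\[
 s(Q(s)-aB_a^2)=s\Delta-s^2\sum_i\frac{q_i\zeta_i^2}{1+sq_i}\le s\Delta-\frac{s^2W}2\le\min\Bigl(|\Delta|,\frac{\Delta^2}W\Bigr).
\]
Lemma~\ref{lem:prior} and \eqref{eq:moments}, with $\omega_i=1$ and $\omega_i=q_i$, show that $\E\Delta^2$ and $\E(W-w)^2$ are at most $C(1+d/a)(1+w)$. If $w\le1$, then $\E|\Delta|\le C(1+d/a)$. If $w>1$, then $\Prob(W<w/2)\le C(1+d/a)/w$, and the expectation of the minimum is at most
\[
 2\,\E\Delta^2/w+\bigl(\E\Delta^2\;\Prob(W<w/2)\bigr)^{1/2}\le C(1+d/a).
\]

\emph{The range $s\ge1$.} Since $Q$ decreases, the supremum over this range is at most the sum of $2s(Q(s)-aB_a^2)_+$ over $s=1,2,4,\dots$. Fix such an $s$ and put
\[
 \omega_i=\frac1{1+sq_i},\qquad r=s\sum_i\omega_iq_iR_i^2,\qquad r_0=s\sum_i\omega_ip_iq_i^2\le r .
\]
We have $\sum_i\omega_iR_i^2=\sum_iR_i^2-r\le aB_a^2-1-r$. Therefore
\[
 (Q(s)-aB_a^2)_+\le\Bigl(X-\frac{1+r}2\Bigr)_++\Bigl(b-\frac{1+r_0}2\Bigr)_+ .
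\]
By \eqref{eq:moments}, $\E(X^4\mid\theta)\le Cr^2/s^2$ and $\E b^4\le C(d/a)^2r_0^2/s^2$. Since $(z-h)_+\le z^4/h^3$ for $h>0$, the two terms have expectations at most $C/s^2$ and $C(d/a)^2/s^2$. Multiplying by $2s$ and summing proves the first claim. Under the additional assumption $b\le0$, and the second term vanishes.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Part 1 was proved in Section~\ref{sec:BA}. In the setting of Section~\ref{sec:reality}, define the Taylor remainder $\Rem$ by
\[
 L_T(v)-L_T(\theta)=-2\sum_te_tx_t'(v-\theta)+\|v-\theta\|_S^2+\Rem .
\]
Expanding $\|v-\hat\theta\|_A^2=\|v-\theta+A^{-1}\xi\|_A^2$ shows that the first two terms on the right add up to $\|v-\hat\theta\|_A^2-a\|v\|^2+Z$. Hence
\[
 L_T(v)-L_T(\theta)=G-aB_a^2+Z+\Rem .
\]
When we combine this with Lemmas~\ref{lem:info} and~\ref{lem:learner}, the terms $\E Z$ cancel. For logarithmic losses every strategy thus satisfies
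\begin{equation}\label{eq:master}
 \E\bigl(L_T-L_T(v)\bigr)\ge aB_a^2+D-\ln\frac{1+d}{1+w}-C\Bigl(1+\frac da\Bigr)-\E G-\E\Rem .
\end{equation}
In the square game the same holds with $D/a$ in place of $d/a$. Since $\|v\|\le B_a$ always, the right-hand side is a lower bound on $V$ whenever $B_a\le B$. In the three games $\Rem\le0$ because $k_t\le1=j_t$, and $\E G\le C(1+d/a)$ by Lemma~\ref{lem:expert}.

By \eqref{eq:radius}, $B_a$ decreases continuously from $\infty$ to $0$ as $a$ grows. Let $\bar a$ solve $B_{\bar a}=B$. Then $\bar a>a_*$, $d(\bar a)/\bar a\le B^2$, $D(\bar a)/\bar a\le D(a_*)/a_*$, and $\bar aB^2+D(\bar a)\ge\Psi$. We also have
\[
 \ln\frac{1+d(\bar a)}{1+w(\bar a)}\le\ln\frac{1+d(a_*)}{1+w(a_*)}+C .
\]
Indeed, $w(\bar a)\le d(\bar a)\le d(a_*)$, so this is trivial if $d(a_*)\le1$. If $d(a_*)>1$, then $\bar a/a_*=(d(\bar a)+\delta+1)/d(a_*)\le C$, and $w(\bar a)\ge w(a_*)/C$ because $aw$ increases. Now \eqref{eq:master} at $a=\bar a$ gives part~2 and the second statement of part~3.

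For the first statement of part~3 take $a=\max(\bar a,C_1\ln(T+1))$. Then $B_a\le B$ and $aB_a^2\ge aB^2-C_1B^2\ln(T+1)$. By \eqref{eq:elementary}, $D/a\le B^2(1+\ln(T+1))$ and $\ln(1+d)\le\ln(T+1)$. Substituting these into \eqref{eq:master} completes the proof. \qed

\section{Exponential families}\label{sec:glm}

Let $\nu$ be a measure on $\R$, not concentrated at one point, such that $\psi(u)=\ln\int e^{uy}\nu(dy)$ is finite for all $u$. The experts' loss is now $\lambda(y,u)=2(\psi(u)-uy)$. Learner outputs a density $\gamma$ with respect to $\nu$ and loses $-2\ln\gamma(y)$. This covers Poisson and binomial regression, and logistic regression with an offset. We define $V$ as before, with the inputs known in advance.

The Fisher information $\psi''$ need not be largest at $0$. Reality can then spend part of the norm on moving to a more informative function $f$, and the rest on fluctuations around it. The next theorem says that this is all it can do.

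\begin{theorem}\label{thm:glm}
Let $W_f=\diag\bigl(\psi''(f(x_1)),\dots,\psi''(f(x_T))\bigr)$ and
\[
 \Phi=\sup_{\|f\|\le B}\ \inf_{a>0}\Bigl(a\bigl(B^2-\|f\|^2\bigr)+\ln\det(I+W_f\K_T/a)\Bigr).
\]
For every kernel and all inputs, $|V-\Phi|\le C\ln(T+1)$, where $C$ depends only on $\psi$ and $B$.
\end{theorem}

The supremum cannot be dropped. If $\psi(u)=e^u$ and the constant function $1$ has norm $1$, then $f\equiv c$ gives the value of $\Psi$ at the radius $e^{c/2}\sqrt{B^2-c^2}$, which exceeds $B$ for small $c>0$.

We pass to $\R^n$ as in Section~\ref{sec:BA}. Let $M\ge1$ bound $\psi''$, $1/\psi''$, $|\psi'''|$ and $|\psi''''|$ on $[-B-2,B+2]$. Constants may now depend on $\psi$ and $B$. Put
\begin{gather*}
 J(\theta)=\sum_t\psi''(\theta'x_t)x_tx_t',\qquad D(a,\theta)=\ln\det(I+J(\theta)/a),\\
 F(a,\theta)=a(B^2-\|\theta\|^2)+D(a,\theta),
\end{gather*}
so that $\Phi=\sup_{\|\theta\|\le B}\inf_aF(a,\theta)\ge0$.

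\begin{proof}[Proof of the lower bound]
Fix $\theta_0$ in the ball. We must show $V\ge\inf_aF(a,\theta_0)-C\ln(T+1)$. Since $V\ge0$, we may assume that $\|\theta_0\|<B$ and that not all inputs are multiples of $\theta_0$. Keep only the experts $\theta_0+v$ with $v\perp\theta_0$ and $\|v\|^2\le B^2-\|\theta_0\|^2$. This gives the setting of Section~\ref{sec:reality} with $\lambda_t(y,u)=\lambda(y,\theta_0'x_t+u)$, $U=[-1/2,1/2]$, and the inputs projected onto $\theta_0^\perp$. For the rest of this proof $x_t$ denotes the projected input. Conditions \eqref{eq:assumptions} hold after enlarging $M$.

Take the smallest $a\ge C_1\ln(T+1)$ with $B_a^2\le B^2-\|\theta_0\|^2$. Then $d/a\le B^2$ and $aB_a^2\ge a(B^2-\|\theta_0\|^2)-C\ln(T+1)$. By interlacing, the projection lowers the log-determinant by at most $\ln(1+MT)$. Thus \eqref{eq:master} and Lemma~\ref{lem:expert} give
\[
 V\ge F(a,\theta_0)-C\ln(T+1)-\E\Rem,
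\]
and it remains to show that $\E\Rem\le C$.

Write $z_t=(v-\theta)'x_t=\alpha_t+\beta_t$, where $\alpha_t=(\hat\theta-\theta)'x_t$. Taylor's formula bounds the $t$th term of $\Rem$ by
\[
 k_t'(0)\bigl(u_tz_t^2+z_t^3/3\bigr)+C\bigl(u_t^2z_t^2+z_t^4\bigr).
\]
Both $u_t$ and $z_t$ are bounded. Considering the cases $|\beta_t|\le|\alpha_t|$ and $|\beta_t|>|\alpha_t|$, we get $z_t^4\le C(\alpha_t^4+\beta_t^2)$. Also $|u_t(z_t^2-\alpha_t^2)|\le u_t^2\alpha_t^2+C\beta_t^2$ and $|z_t^3-\alpha_t^3|\le C(\beta_t^2+z_t^4+\alpha_t^4)$. Since $\sum_t\beta_t^2\le MG$, it follows that
\begin{equation}\label{eq:rem}
 \Rem\le\sum_tk_t'(0)\bigl(u_t\alpha_t^2+\alpha_t^3/3\bigr)+C\sum_t\bigl(u_t^2\alpha_t^2+\alpha_t^4\bigr)+CG .
\end{equation}

Fix $t$. Put $g_s=x_t'A^{-1}x_s$, $\ell_t=g_t$ and $m=ax_t'A^{-1}\theta$. Then $\alpha_t=X-m$ with $X=\sum_sg_se_s$. We have $|g_s|\le1/a$ and $\sum_sg_s^2\le M\ell_t$. By Lemma~\ref{lem:prior} and \eqref{eq:whittle}, $\|m\|_4^2+\|X\|_4^2\le C\ell_t$. Hence $\E(u_t^2\alpha_t^2+\alpha_t^4)\le C\ell_t/a$.

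For the cubic terms we use symmetry. Write $\E(X^2\mid\theta)=\sigma^2+\epsilon$, where $\sigma^2=\sum_sj_sg_s^2$ is non-random and $\|\epsilon\|_2\le C\ell_t/\sqrt a$ by \eqref{eq:assumptions}. Also $|\E(X^3\mid\theta)|\le C\sum_s|g_s|^3\le C\ell_t/a$. Now
\[
 \E\Bigl(u_t\alpha_t^2+\frac{\alpha_t^3}3\Bigm|\theta\Bigr)
 =\Bigl[u_tm^2-\frac{m^3}3+(u_t-m)\sigma^2\Bigr]+(u_t-m)\epsilon+\frac{\E(X^3\mid\theta)}3 .
\]
The bracket is an odd function of $\theta$ and has mean zero. The other terms have absolute expectation at most $C\ell_t/a$. As $\sum_t\ell_t\le Md$, \eqref{eq:rem} gives $\E\Rem\le Cd/a+C\E G\le C$.
\end{proof}

For the upper bound we show that $F(a,\cdot)$ is concave transversally to a subspace of bounded dimension, and we put a grid on that subspace. Gridding a few leading eigendirections is a known device for Ising models; see \citet{Koehler2022}.

\begin{proof}[Proof of the upper bound]
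\emph{Restricting $a$.} Let $S=\sum_tx_tx_t'$ and $d(a)=\tr S(aI+S)^{-1}$. Let $a_1$ be the smallest $a\ge8\ln(T+1)$ with $d(a)\le MB^2a$, and put $a_2=a_1+T$. Since $d(a)\le T/a$, we have $a_2\le CT$. Let $\mathcal B$ be the ball of radius $B+1/T$. For $\theta\in\mathcal B$ we claim that
\begin{equation}\label{eq:restricted}
 \min_{a\in[a_1,a_2]}F(a,\theta)\le\Phi+C\ln(T+1).
\end{equation}
If $\|\theta\|>B$, then $F(a_2,\theta)\le D(a_2,\theta)\le M$. Let $\|\theta\|\le B$. For $a>a_2$ we have $F(a_2,\theta)\le F(a,\theta)+M$. For $a<a_1$ there are two cases. If $a_1=8\ln(T+1)$, then $F(a_1,\theta)\le F(a,\theta)+a_1B^2$. Otherwise $J(\theta)\succeq S/M$ gives $\partial_aF\le B^2-d(a)/(Ma)<0$ on $(0,a_1)$. This proves \eqref{eq:restricted}.

\emph{Slicing the ball.} Let $\ell_t=x_t'(a_1I+S)^{-1}x_t$, so that $\sum_t\ell_t=d(a_1)\le Ca_1$. Since $\ln\det$ is concave, for $a\ge a_1$ and $\theta\in\mathcal B$ we have
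\[
 \nabla_\theta^2D(a,\theta)\preceq\sum_t\psi''''(\theta'x_t)\,\bigl(x_t'(aI+J(\theta))^{-1}x_t\bigr)\,x_tx_t'\preceq2H,
 \qquad H=\frac{M^2}2\sum_t\ell_tx_tx_t' .
\]
Let $E$ be the span of the eigenvectors of $H$ with eigenvalues above $a_1/2$. As $\tr H\le Ca_1$, we have $\dim E\le C$. Take a cubic lattice in $E$ whose cells have diameter $1/T$ (the single point $0$ if $E=\{0\}$). A \emph{slice} is a non-empty set $\mathcal B\cap(z+E^\perp)$ with $z$ in the lattice. There are at most $(T+1)^C$ slices.

For any outcomes and any $\theta_*$ with $\|\theta_*\|\le B$, some point $\theta$ of a slice has $L_T(\theta)\le L_T(\theta_*)+M$. Indeed, the projection of $\theta_*$ onto $E$ is a convex combination of the vertices of its cell. So we can move $\theta_*$ parallel to $E$ onto a slice, by a distance at most $1/T$, in such a way that the linear term of $L_T$ is non-positive. The second-order term is at most $MT/T^2$. Averaging over the slices adds at most $C\ln(T+1)$ to \eqref{eq:variational}. It therefore suffices to find, for each slice, a prior whose regret against that slice is at most $\Phi+C\ln(T+1)$.

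\emph{The prior for one slice.} On the product of $[a_1,a_2]$ and the slice, $F$ is convex in $a$ and concave in $\theta$. Let $(a,\theta_0)$ be a saddle point, and let $N\succeq aI/2$ be the restriction of $aI-H$ to $E^\perp$. The first-order condition at $\theta_0$ and the Hessian bound give $F(a,\theta)\le F(a,\theta_0)-\|\theta-\theta_0\|_N^2$ on the slice. Also $D(a,\theta)\le F(a,\theta)+C$, because $a\le CT$ and $\|\theta\|\le B+1/T$. By \eqref{eq:restricted}, every $\theta$ in the slice satisfies
\begin{equation}\label{eq:slice}
 \|\theta-\theta_0\|_N^2+D(a,\theta)\le\Phi+C\ln(T+1).
\end{equation}

We use the prior $P_0=\mathcal N(\theta_0,N^{-1})$ on $\theta_0+E^\perp$. Fix $\theta$ in the slice, and let $J$ be the compression of $J(\theta)$ to $E^\perp$. For $z\in E^\perp$ with $\max_t|z'x_t|\le1$, Taylor's formula gives
\begin{multline*}
 L_T(\theta+z)+\|\theta+z-\theta_0\|_N^2\\
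 \le L_T(\theta)+\|\theta-\theta_0\|_N^2+\|z\|_{N+J}^2+\chi(z)+C\sum_t(z'x_t)^4,
\end{multline*}
where $\chi$ is an odd polynomial. Let $z\sim\mathcal N(0,(N+J)^{-1})$. Then $\Var(z'x_t)\le\min(2/a,C\ell_t)$. The symmetric event $\max_t|z'x_t|\le1$ has probability at least $1-2Te^{-a/4}\ge1/2$, and $\E\sum_t(z'x_t)^4\le C\sum_t\ell_t/a\le C$. Restricting the integral to this event and applying Jensen's inequality, we obtain
\[
 -2\ln\int e^{-L_T(v)/2}P_0(dv)\le L_T(\theta)+\|\theta-\theta_0\|_N^2+\ln\frac{\det(N+J)}{\det N}+C .
\]
Finally, $\ln\det((N+J)/a)\le D(a,\theta)$ and $-\ln\det(N/a)\le2\tr H/a\le C$. Together with \eqref{eq:slice} this proves the theorem.
\end{proof}

This last strategy uses all the inputs in advance. We do not prove analogues of Corollaries~\ref{cor:universal} and~\ref{cor:worst} for general exponential families.

\begin{thebibliography}{99}

\bibitem[Aggarwal(2026)]{Aggarwal2026}
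V.~Aggarwal. Sharp minimax regret for infinite-memory logistic prediction. arXiv:2608.26515, 2026.

\bibitem[Azoury and Warmuth(2001)]{Azoury2001}
K.~Azoury and M.~Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. \emph{Machine Learning}, 43:211--246, 2001.

\bibitem[Baby et~al.(2021)]{Baby2021}
D.~Baby, H.~Hasson, and Y.~Wang. Dynamic regret for strongly adaptive methods and optimality of online KRR. arXiv:2111.11550, 2021.

\bibitem[Barber and Agakov(2003)]{Barber2003}
D.~Barber and F.~Agakov. The IM algorithm: a variational approach to information maximization. In \emph{NIPS}, 2003.

\bibitem[Bartlett et~al.(2015)]{Bartlett2015}
P.~Bartlett, W.~Koolen, A.~Malek, E.~Takimoto, and M.~Warmuth. Minimax fixed-design linear regression. In \emph{COLT}, 2015.

\bibitem[Chardon et~al.(2026)]{Chardon2026}
H.~Chardon, R.~Pathak, and N.~Zhivotovskiy. Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507, 2026.

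\bibitem[Gammerman et~al.(2004)]{Gammerman2004}
A.~Gammerman, Y.~Kalnishkan, and V.~Vovk. On-line prediction with kernels and the complexity approximation principle. In \emph{UAI}, 2004.

\bibitem[Jacquet et~al.(2021)]{Jacquet2021}
P.~Jacquet, G.~Shamir, and W.~Szpankowski. Precise minimax regret for logistic regression with categorical feature values. In \emph{ALT}, 2021.

\bibitem[Janz et~al.(2026)]{Janz2026}
D.~Janz, A.~Akhavan, and A.~Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450, 2026.

\bibitem[J\'ez\'equel et~al.(2019)]{Jezequel2019}
R.~J\'ez\'equel, P.~Gaillard, and A.~Rudi. Efficient online learning with kernels for adversarial large scale problems. arXiv:1902.09917, 2019.

\bibitem[Kakade and Ng(2004)]{Kakade2004}
S.~Kakade and A.~Ng. Online bounds for Bayesian algorithms. In \emph{NIPS}, 2004.

\bibitem[Kakade et~al.(2005)]{Kakade2005}
S.~Kakade, M.~Seeger, and D.~Foster. Worst-case bounds for Gaussian process models. In \emph{NIPS}, 2005.

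\bibitem[Koehler et~al.(2022)]{Koehler2022}
F.~Koehler, H.~Lee, and A.~Risteski. Sampling approximately low-rank Ising models: MCMC meets variational methods. In \emph{COLT}, 2022.

\bibitem[Mourtada(2023)]{Mourtada2023}
J.~Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.

\bibitem[Rakhlin and Sridharan(2014)]{Rakhlin2014}
A.~Rakhlin and K.~Sridharan. Online nonparametric regression. arXiv:1402.2594, 2014.

\bibitem[Rissanen(1996)]{Rissanen1996}
J.~Rissanen. Fisher information and stochastic complexity. \emph{IEEE Transactions on Information Theory}, 42:40--47, 1996.

\bibitem[Shamir(2020)]{Shamir2020}
G.~Shamir. Logistic regression regret: what's the catch? In \emph{COLT}, 2020.

\bibitem[Takimoto and Warmuth(2000)]{Takimoto2000}
E.~Takimoto and M.~Warmuth. The minimax strategy for Gaussian density estimation. In \emph{COLT}, 2000.

\bibitem[Vovk(2001)]{Vovk2001}
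V.~Vovk. Competitive on-line statistics. \emph{International Statistical Review}, 69:213--248, 2001.

\bibitem[Vovk(2005)]{Vovk2005}
V.~Vovk. On-line regression competitive with reproducing kernel Hilbert spaces. arXiv:cs/0511058, 2005.

\bibitem[Whittle(1960)]{Whittle1960}
P.~Whittle. Bounds for the moments of linear and quadratic forms in independent variables. \emph{Theory of Probability and Its Applications}, 5:302--305, 1960.

\bibitem[Wu et~al.(2022)]{Wu2022}
C.~Wu, M.~Heidari, A.~Grama, and W.~Szpankowski. Precise regret bounds for log-loss via a truncated Bayesian algorithm. arXiv:2205.03728, 2022.

\bibitem[Zhdanov and Vovk(2009)]{Zhdanov2009}
F.~Zhdanov and V.~Vovk. Competing with Gaussian linear experts. arXiv:0910.4683, 2009.

\end{thebibliography}

\end{document}
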